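# What a Distilled Student Saves in Bandwidth: A Trichotomy for Pooled Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Sites that cannot share data can still answer as one language model by pooling their next-token predictions. Doing so directly takes a message from every site for every token. Distilling the pool into a student removes the messages but changes the answers. We determine how many bits it takes to recover the pool's own output distribution once every site holds a student whose error is $\varepsilon$ nats per token.

For every smooth nondegenerate pooling rule on four or more sites, with predictions in a small fixed neighborhood, the cost per token is of order $\varepsilon$, $\sqrt\varepsilon$, or $1$, up to logarithmic factors. The first rate holds exactly for rules that are averages in some coordinates. The second holds exactly for the remaining rules that solve an additive estimating equation. For all other rules, even an almost perfect student saves only a constant factor.

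We also treat the two standard rules on arbitrary vocabularies. With $K$ sites, averaging probabilities costs $\tilde\Theta(K\varepsilon)$ bits per token for $\varepsilon\le1/K$, however much the sites disagree. Averaging logits costs an additional factor exponential in their spread. As consequences, every protocol for the probability average is nearly matched by one based on a student, and a student's error can be paid in bits instead of conformal coverage.

## 1 Introduction

Clinics or field stations that keep their records at home can still act as one language model. Each site, or *node*, predicts the next token from its own model and documents, and a *hub* pools the predictions. The pooled model is the *teacher*. Sampling from it directly is expensive on slow links, so federated distillation trains a *student* to imitate it.

Dubey and Huo (2026a) put prices on such a pipeline. Their nodes send a fixed number of bits per logit in training and per candidate answer at query time. They connect the two stages by showing that, under a density condition, a scorer with Kullback–Leibler (KL) risk $\varepsilon$ moves conformal coverage by $O(\sqrt\varepsilon)$. Their query message, however, has the same length whether the student is excellent or useless. To divide a budget between training and answering, one must know how much communication a good student saves.

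We ask for the fewest bits with which the nodes can produce the *teacher's* output when all of them hold the student. With one node, about $\varepsilon$ bits per token suffice (Harsha et al., 2010). With several nodes, nobody knows the teacher, and every node can be far from the student even when their pool equals it. The answer turns out to depend on the algebraic form of the pooling rule.

**Contributions.**

1. **There are exactly three rates (Section 4.1).** A smooth nondegenerate rule costs $\varepsilon$, $\sqrt\varepsilon$, or $1$ bits per token, and we identify the rules in each class. The lower bounds hold for all interactive protocols.
2. **Averaging probabilities can be exponentially cheaper than averaging logits (Section 4.2).** Both costs are determined up to lower-order factors, with no assumption on architectures and only polylogarithmic dependence on the vocabulary.
3. **Distillation is a universal strategy, and its error need not affect coverage (Section 4.3).** For the probability average, protocols and students can be converted into each other. We also obtain a training guarantee for arbitrary finite model classes, and prediction sets whose coverage guarantee holds for every student.

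The results concern orders of growth. We report no experiments and do not optimize logarithmic factors.

## 2 Problem formulation

### 2.1 Motivating application

A consortium has validated its pooled model and distributed a student to its members. It must now produce a long text, or answer a batch of queries, as the validated model would. The student is free to run, and each bit sent to the hub is charged.

### 2.2 Setting

**Teacher and student.** A text consists of $H\ge2$ tokens from a vocabulary of size $V\ge2$. A *model* maps each history $h$ of earlier tokens to a next-token distribution. Prompts are public and may change with the position, so a text can also be a batch of answers, or one token for each of $H$ probes.

Node $i\in\{1,\dots,K\}$ privately holds an arbitrary model $p_i$. A public *pooling rule* $F$ defines the teacher
$$p(h)=F\bigl(p_1(h),\dots,p_K(h)\bigr).$$
The student $q$ is a model known to everyone. Let $P$ and $Q$ be the laws of the text under $p$ and $q$. The *training error* is
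$$I=\mathrm{KL}(P\|Q)=\mathbb E_P\sum_{t=1}^H\mathrm{KL}\bigl(p(h_t)\,\|\,q(h_t)\bigr),$$
and $\varepsilon=I/H$ is the distillation loss per token. Logarithms are natural.

**Communication budgets.** The parties share randomness and may interact for any number of rounds. A protocol has *error* $\delta\in(0,1)$ if the law of the whole text output by the hub is within total variation $\delta$ of $P$. Its *cost* is the expected total number of bits sent by the nodes.

Our lower bounds let the hub broadcast for free. In our protocols, broadcasts are of the same order as one node's messages, and every party learns the text.

Given a class of admissible node models, define
$$B(H,I)=\sup_{q}\ \inf_{\text{protocols}}\ \sup_{p_1,\dots,p_K}\ \text{cost}.$$
The inner supremum is over admissible models with training error at most $I$, and the protocol must have error at most $1/10$ on all of them. Unless stated otherwise, $\tilde O$ and $\tilde\Theta$ hide a factor $O(\log^8(KVH/\delta))$.

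**Pooling rules.** Identify the interior of the probability simplex with an open subset of $\mathbb R^{V-1}$. A rule is *regular* at $x^0=(x^0_1,\dots,x^0_K)$ if it is $C^\infty$ near $x^0$, takes interior values there, and has invertible partial Jacobians $\partial_iF(x^0)$. Every smooth symmetric rule with $F(x,\dots,x)=x$ is regular wherever the nodes agree, because there $\partial_iF$ is the identity divided by $K$.

**Definition 2.1.** Let $F$ be regular at $x^0$. All maps below are smooth and take values in $\mathbb R^{V-1}$.

- $F$ is an *average* at $x^0$ if, near $x^0$, $F(x)=\Phi\bigl(\sum_if_i(x_i)\bigr)$ for a local diffeomorphism $\Phi$.
- $F$ is an *implicit average* at $x^0$ if, near $x^0$, $\sum_i\psi_i(x_i,F(x))=0$ for maps $\psi_i(x_i,q)$ with $\sum_i\partial_q\psi_i$ invertible.

Averages include the quasi-arithmetic means of Kolmogorov and Nagumo. Implicit averages include smooth M-estimators. Every average is an implicit average, with $\psi_i=f_i(x_i)-\Phi^{-1}(q)/K$.

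### 2.3 Problems

- **P1.** *For which pooling rules does a better student reduce communication, and how fast?* (Section 4.1.)
- **P2.** *How does the cost of the standard rules depend on the vocabulary, the number of nodes, and their disagreement?* (Section 4.2.)
- **P3.** *What follows for training and for coverage?* (Section 4.3.)

## 3 Method: correcting the student with linear sketches

The likelihood ratio between teacher and student is nonlinear in the nodes' inputs. We separate a factor whose logarithm is a sum over nodes, and move the second-order remainder into rare random *alarms*. Linear sketches locate the alarms, and rejection sampling handles the stretches between them. Disagreements that cancel in the pool also cancel in the sketches.

### 3.1 Finding the first alarm

**Lemma 3.1 (Search).** *Node $i$ holds vectors $w_{i1},\dots,w_{iN}$. Put $w_t=\sum_iw_{it}$, and let $\tau$ be the first $t$ with $\|w_t\|>1$, or $\infty$ if there is none. Let $\lambda\ge\log(3KN)$, and suppose that the hub can compute any chosen $w_t$ from $\lambda$ bits per node. There is a protocol that, except with probability $e^{-\lambda}$, finds $\tau$ using*
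$$O\Bigl(\lambda^3\Bigl(1+\sum_{t<\tau}\|w_t\|^2\Bigr)\Bigr)$$
*bits per node. It never uses more than $O(N\lambda^3)$ bits per node.*

### 3.2 Sampling an additive process

An *additive process* has $N$ steps. At every history, the target distribution $p$ of the next outcome satisfies the following conditions.

- **(A1)** *Public draft.* Everyone knows a full-support distribution $q$ on at most $2^\ell$ outcomes, and vectors $c(y)$ with $\|c(y)\|\le1$ and $\sum_yq(y)c(y)=0$.
- **(A2)** *Private records.* Node $i$ holds an $\ell$-bit record. Together with the history, it determines a vector $z_i$ with $\|z_i\|\le2^\ell$. The history and the $K$ records determine $p$.
- **(A3)** *Additivity to first order.* With $z=\sum_iz_i$,
$$\Bigl|\frac{p(y)}{q(y)}-1-\langle c(y),z\rangle\Bigr|\le\|z\|^2\quad\text{for all }y,\text{ whenever }\|z\|\le1.$$

Let $\lambda=\lceil C(\ell+\log(3KN/\delta))\rceil$ for a large absolute constant $C$. At each history define
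$$a(y)=\langle c(y),z\rangle,\qquad \kappa=\min\{1,\lambda^2\|z\|^2\},$$
$$\underline p(y)=(1-\kappa)\,q(y)\,e^{a(y)},\qquad r=1-\sum_y\underline p(y).$$
Appendix A shows that $\underline p\le p$ and $r\le\kappa$.

**Algorithm 1.** Starting from the current history, run the following trial.

1. *Draft.* Using shared randomness, draw a full continuation $(y_t)$ from $q$, and independent uniforms $U_t\in(0,1)$.
2. *Search.* Apply Lemma 3.1 along the draft to $w_{it}=\lambda z_{it}/\sqrt{U_t}$. This finds the first step $\tau$ with $U_\tau<\kappa_\tau$.
3. *Weigh.* Each node sends its share of $S=\sum_{t<\tau}a_t(y_t)$ to precision $e^{-\lambda}/K$, and its record at step $\tau$ if $\tau<\infty$. The sum runs over the drafted steps. Put $W=e^Sr_\tau/\kappa_\tau$, or $W=e^S$ if $\tau=\infty$.
4. *Accept* with probability $\min\{1,W/e\}$. On acceptance, keep the outcomes before $\tau$. If $\tau<\infty$, the hub draws outcome $\tau$ from $(p_\tau-\underline p_\tau)/r_\tau$ and broadcasts it.

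Repeat with fresh randomness until all $N$ outcomes are fixed. After $4\lambda$ consecutive rejections, stop with a default output.

**Theorem 3.2 (Sampler).** *Algorithm 1 samples an additive process with error at most $\delta$. Each node sends $O(\lambda^6(1+\mathcal E))$ bits in expectation, where*
$$\mathcal E=\mathbb E\sum_{t=1}^N\min\{1,\|z_t\|^2\}$$
*and the expectation is under the target process.*

## 4 Theoretical results

Proofs are in Appendices B–E. All upper bounds hold for every error $\delta$, and the protocols need not know $I$.

### 4.1 The three rates (P1)

**Theorem 4.1 (Trichotomy).** *Fix $V\ge2$, $K\ge4$, and a rule $F$ that is regular at $x^0$. Let $\Omega$ be a product of sufficiently small closed balls centered at the $x_i^0$. Call node models admissible if $(p_1(h),\dots,p_K(h))\in\Omega$ for every $h$. There is a constant $I_0$ such that, for all $I_0\le I\le H$,*
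$$B(H,I)=\begin{cases}\tilde\Theta(I)&\text{if $F$ is an average at $x^0$,}\\[2pt] \tilde\Theta\bigl(\sqrt{HI}\bigr)&\text{if $F$ is an implicit average but not an average at $x^0$,}\\[2pt] \Theta(H)&\text{otherwise.}\end{cases}$$
*The constants depend only on $F$ and $\Omega$. The lower bounds lose no logarithmic factor.*

Dividing by $H$ gives the rates $\varepsilon$, $\sqrt\varepsilon$, and $1$. The set $\Omega$ stays fixed as $\varepsilon\to0$, so the nodes may disagree by much more than the student errs. In the third case, even a student with bounded error *over the entire text* leaves a cost proportional to the length of the text.

The proof shows that failure of either algebraic form produces a small configuration of inputs that is hard for communication. A rule that is not an average contains a weak copy of the exclusive-or function. A rule that is not an implicit average contains a copy of set disjointness.

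### 4.2 The two standard rules (P2)

The next two theorems are global, and their constants are absolute.

**Theorem 4.2 (Probability averaging).** *Let $F(x)=K^{-1}\sum_ix_i$. For arbitrary node models and any student, the teacher can be sampled with $\tilde O(1+I)$ bits per node. Conversely, $B(H,I)=\Omega(KI)$ for $I_0\le I\le H/K$.*

The bound contains no term for heterogeneity. A node that differs from the student by a constant at every token still sends only $\tilde O(1+\varepsilon H)$ bits.

For logit averaging, say that the nodes have *spread* $R$ if all models have full support and, at every history and every node,
$$\max_v\log\frac{p_i(v)}{q(v)}-\min_v\log\frac{p_i(v)}{q(v)}\le R.$$
This is the range condition of Dubey and Huo (2026a), applied to the difference between a node's logits and the student's.

**Theorem 4.3 (Logit averaging).** *Let $F(x)\propto\prod_ix_i^{1/K}$, and admit node models of spread $R\ge1$. The teacher can be sampled with*
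$$O\Bigl(e^R\bigl(R+\log(KVH/\delta)\bigr)^8(1+I)\Bigr)$$
*bits per node. Conversely, if $V=2$, $K\ge2$, $I\ge I_0R$, and $H\ge Ke^RI$, then*
$$B(H,I)=\Omega\bigl(Ke^RI/R^2\bigr).$$

Both rules are averages, but the constant for logits grows like $e^R$, and this exponent is sharp. A spread of order $\log H$ already forces a nearly linear cost from a student with total error $O(\log H)$.

**Remark 4.4 (Some error is necessary).** Let $K=V=2$ and average probabilities. For $\alpha,\beta\in\{0,1\}^H$, let the two nodes give token 1 the probabilities $\alpha_t$ and $1-\beta_t$ at position $t$. If $\alpha=\beta$, the uniform student is perfect.

Fix the coins of a protocol that has zero error on all these inputs. If $(\alpha,\alpha)$ and $(\beta,\beta)$ had the same transcript, so would $(\alpha,\beta)$ and $(\beta,\alpha)$. These two inputs force opposite tokens wherever $\alpha_t\ne\beta_t$. The $2^H$ inputs with $I=0$ therefore have distinct transcripts almost surely, and cost at least $H$ bits on average.

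### 4.3 Training and coverage (P3)

Theorem 4.2 turns a student into a protocol. The conversion also runs backward.

**Corollary 4.5 (Every protocol is a student).** *Suppose a protocol samples the probability average with error at most $1/(H\log V)$ on some family of inputs. Then there is a single student such that, on every input in the family,*
$$I\le(\text{cost of the protocol on that input})+5.$$
*With this student, the protocol of Theorem 4.2 costs $\tilde O(K(1+\text{cost}))$ on every such input.*

Thus, whatever is known in advance about the nodes, designing a protocol amounts to designing a student, up to a factor $\tilde O(K)$. The student may also learn from the text as it is produced.

**Corollary 4.6 (Training).** *Draw $H$ public probes independently from one distribution. Let $p(\cdot\mid x)$ be the probability average of arbitrary node predictors, and write $\mathcal R(f)=\mathbb E_x\mathrm{KL}(p(\cdot\mid x)\|f(\cdot\mid x))$. Let $\mathcal F$ be a finite class of full-support predictors, and put $A=\min_{f\in\mathcal F}\mathcal R(f)$. With $\tilde O(1+\log|\mathcal F|+HA)$ bits per node, all parties can compute a common predictor $\hat p$ with*
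$$\mathbb E\,\mathcal R(\hat p)\le A+\frac{\log|\mathcal F|+3}{H}.$$

This covers neural networks with $d$ fixed-precision weights, for which $\log|\mathcal F|=O(d)$. The predictor is a mixture over $\mathcal F$ and the uniform predictor. No model is broadcast.

For answering, let node $i$ assign a score $s_i(x,y)$ to each candidate answer $y$, and let $\bar s$ be the average over nodes. The student supplies a public guess $\hat s$ of $\bar s$. Node and student scores are $\ell$-bit fixed-point numbers. Calibrate a level-$\alpha$ split-conformal threshold once, on the scores $\bar s(X_j,Y_j)+G_j$, where the $G_j$ are independent standard logistic dithers. Rescaling the scores sets the width of this dither.

**Corollary 4.7 (Coverage).** *Consider a batch with $H$ query–candidate pairs. Suppose that each test example is exchangeable with the calibration examples and has its true answer among the candidates. For every student, the hub can return prediction sets that each have marginal coverage at least $1-\alpha-\delta$, using*
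$$O\Bigl(\bigl(\ell+\log(KH/\delta)\bigr)^6\Bigl(1+\sum_{(x,y)}\min\bigl\{1,(\bar s(x,y)-\hat s(x,y))^2\bigr\}\Bigr)\Bigr)$$
*expected bits per node.*

Here the nodes keep their own scorers and use the student only for compression. The student can therefore be replaced without recalibration, and no density condition is needed.

## 5 Examples

All three classes contain natural rules. Take $V=2$ and $K\ge4$, let $x_i$ be node $i$'s probability of token 1, and work near an interior point where the nodes agree.

| Pooling rule | Class | Bits per token |
|---|---|---|
| Probability average, logit average | average | $\tilde\Theta(\varepsilon)$ |
| Confidence-weighted average, with $1/w$ not locally affine | implicit average | $\tilde\Theta(\sqrt\varepsilon)$ |
| Renormalized power mean of order $\alpha\notin\{0,1\}$ | implicit average | $\tilde\Theta(\sqrt\varepsilon)$ |
| Midpoint of the probability and logit averages | neither | $\Theta(1)$ |

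**Ratios of sums have the square-root rate.** Suppose a smooth change of scale turns $F$ into $\rho=\sum_ia(x_i)/\sum_ib(x_i)$, with $b>0$. The equation $\sum_i(a(x_i)-\rho\, b(x_i))=0$ makes $F$ an implicit average. We have
$$\partial_3\rho=\frac{a'(x_3)-\rho\, b'(x_3)}{\sum_ib(x_i)}.$$
For an average, this derivative depends only on $(x_3,\rho)$. Moving $(x_1,x_2)$ along a level curve must then preserve both sums. So the tangents of the curve $(a,b)$ at any two nearby points are parallel, and the curve is straight.

For smooth positive confidence weights $w$, the curve is $(xw(x),w(x))$, which is straight only if $1/w$ is affine. For a power mean of order $\alpha\neq0$, it is $(x^\alpha,(1-x)^\alpha)$, which is straight only if $\alpha=1$.

**A blend of two cheap rules is expensive.** Let $F=(A+G)/2$, where $A$ and $G$ are the probability and logit averages. With $v_i=x_i(1-x_i)$,
$$\partial_iF=\frac1{2K}\Bigl(1+\frac{G(1-G)}{v_i}\Bigr).$$
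For an implicit average, $\partial_1F/\partial_2F$ depends only on $(x_1,x_2,F)$. Every neighborhood contains a point with $v_1\ne v_2$, $v_3\ne v_4$, and $G\ne1/2$. There, moving $(x_3,x_4)$ along a level curve of $F$ changes $G$, and hence changes this ratio.

## 6 Related work

**Federated distillation.** Dubey and Huo (2026a,b) bound the KL distortion caused by quantized logits, and the second paper adds lower bounds and an optimal bit allocation. They ask the hub to reconstruct predictions. We ask it to sample, which makes far less than one bit per token possible. For a single teacher, Finzi et al. (2026) describe a student through samples coded at their cumulative KL cost. The estimator in Corollary 4.6 is the progressive mixture (Yang and Barron, 1999), and Corollary 4.5 rests on Kraft's correspondence between codes and distributions.

**Speculative decoding.** Token-by-token couplings of a draft and a target (Leviathan et al., 2023; Daliri et al., 2024) correct the draft at a rate given by total variation, which can be of order $\sqrt\varepsilon$. Liu et al. (2025) use speculation to pool two retrieval-augmented models. Their method hides latency but transmits distributions for every token. Our protocol for implicit averages is a token-by-token coupling with sketched verification.

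**Simulation and sketching.** The closest technique is the block rejection sampler of Barak et al. (2013), which compresses a protocol to its external information. See arXiv:2612.20520 for recent progress on two-party compression. Compressing the obvious protocol, in which a random node emits each token, pays for the nodes' disagreement. That can be constant per token when $I=0$. Our alarms avoid this cost by combining linear sketches (Alon et al., 1999), a cosine estimator (Kane et al., 2010), and the random rescaling of precision sampling (Andoni et al., 2011).

**Structure and lower bounds.** That algebraic structure governs distributed computation goes back to Körner and Marton (1979), Abelson (1980), and Han and Kobayashi (1987). Appendix C is a smooth vector version of the separability arguments of Leontief (1947), Debreu (1960), and Gorman (1968). Neyman and Roughgarden (2021) characterize quasi-arithmetic pooling by axioms. The many-node part of Theorem 4.3 uses a hide-and-seek instance in the manner of Shamir (2014) and Braverman et al. (2016). We know of no earlier classification of pooling rules by the cost of sampling from them.

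## 7 Discussion

A student's training error can be converted into a communication budget, and the pooling rule fixes the rate of conversion. Among regular rules on four or more nodes, only averages attain the rate that is available to a single node.

**Practical takeaways.** Small changes to a rule can change its class. Weighting nodes by their confidence typically replaces $\varepsilon$ by $\sqrt\varepsilon$, and blending two averages can remove the benefit altogether. When nodes may stray far from the student, probabilities are cheaper to pool than logits.

**Limitations and outlook.** Theorem 4.1 is local, fixes $V$ and $K$, and excludes nonsmooth rules such as the median. Its lower bounds extend to every larger domain. For $K=3$, the proofs still give $\tilde\Theta(I)$ for averages and $\Omega(\sqrt{HI})$ for all other regular rules. The full classification for two and three nodes remains open.

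All lower bounds are worst-case. The protocols are interactive, need long texts or batches, and carry large logarithmic factors. The mixture in Corollary 4.6 need not be efficiently computable.

## Appendix A. Proofs for Section 3

### A.1 Proof of Lemma 3.1

For an interval $A$ of steps, let $m(A)=\sum_{t\in A}\|w_t\|^2$. Using shared standard Gaussian vectors $g_t$, node $i$ sends $\sum_{t\in A}\langle g_t,w_{it}\rangle$ modulo $2\pi$, to precision $1/(100K)$. The cosine of the sum of these messages has mean within $0.01$ of $e^{-m(A)/2}$.

The hub averages $O(\lambda)$ independent copies. It calls $A$ *heavy* if the average is below $3/4$, and *light* otherwise. The empty interval is light. Draw the coins of all possible tests, at most $N^2$ of them, in advance. By Hoeffding's inequality, except with probability $e^{-\lambda}$, every interval with $m>1$ is heavy and every interval with $m\le1/4$ is light.

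Start with $j=1$. If $[j,N]$ is light, return $\infty$. Otherwise, bisection finds $t\ge j$ with $[j,t-1]$ light and $[j,t]$ heavy. This does not require the tests to be monotone. Compute $w_t$. Return $t$ if $\|w_t\|>1$, and otherwise repeat with $j=t+1$.

When the tests are correct, light intervals contain no alarm, so the answer is $\tau$. Every pass except the last removes an interval that lies before $\tau$ and has $m>1/4$. Each pass costs $O(\lambda^3)$ bits per node, and there are never more than $N+1$ passes. ∎

### A.2 Proof of Theorem 3.2

*Step 1: one outcome.* We claim that
$$\underline p\le p,\qquad r\le\kappa,\qquad(1-\kappa)\,\mathbb E_qe^{\lambda a}\le1.\tag{1}$$
This is clear if $\kappa=1$. Otherwise $|a|\le\|z\|<1/\lambda\le1/2$. Using $e^x\le1+x+x^2$ for $|x|\le1$, then $e^a\ge1/2$, and finally (A3),
$$\underline p/q\le1+a+\|z\|^2-\kappa/2\le1+a-\|z\|^2\le p/q.$$
Since $\mathbb E_qa=0$, Jensen's inequality gives $\mathbb E_qe^a\ge1$, so $r\le\kappa$. Also $\mathbb E_qe^{\lambda a}\le1+\lambda^2\|z\|^2=1+\kappa$, which gives the last claim.

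*Step 2: a marked version of the target.* At each step, emit $y$ unmarked with probability $\underline p(y)$, and marked with probability $p(y)-\underline p(y)$. The outcomes follow the target law. By (1), the expected number of marks is at most $\lambda^2\mathcal E$.

Cut this process into *segments* after each mark. The *stem* of a segment consists of the time $\tau$ of its mark, possibly $\infty$, and its outcomes before $\tau$. From a given history, the laws of the stem under the marked process and under a trial are
$$\pi_1=r_\tau\prod_{t<\tau}\underline p_t(y_t),\qquad\pi_0=\kappa_\tau\prod_{t<\tau}(1-\kappa_t)q_t(y_t),$$
with the leading factors omitted when $\tau=\infty$. Hence $d\pi_1/d\pi_0=W\le e^S$. Given the stem, step 4 of the algorithm draws the marked outcome from its correct law.

*Step 3: rejection sampling.* Consider an *ideal run*, with exact searches, exact weights, and no limit on rejections. In a trial,
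$$M_t=\mathbf 1\{\tau>t\}\exp\Bigl(\lambda\sum_{j\le t}a_j(y_j)\Bigr)$$
starts at 1 and is a supermartingale by (1). Since $e^{\lambda S}$ equals one of the $M_t$, we have $\mathbb E_{\pi_0}e^{\lambda S}\le N+1$. Therefore
$$\pi_1(W>e)\le\mathbb E_{\pi_0}\bigl[e^S\mathbf 1\{S>1\}\bigr]\le(N+1)e^{1-\lambda}=:\beta.$$

The accepted stem has law proportional to $\min\{\pi_1,e\pi_0\}$, a measure of mass at least $1-\beta$. So its law is within $\beta$ of $\pi_1$, and a trial is accepted with probability at least $(1-\beta)/e\ge1/4$.

Coupling segment by segment, the ideal run equals the marked process except with probability $N\beta$. Its expected number of segments is at most $1+\lambda^2\mathcal E+N^2\beta$.

*Step 4: cost of a trial.* Given that step $t$ is reached without an alarm,
$$\mathbb E\bigl[\|w_t\|^2\mathbf 1\{\tau>t\}\mid\text{past}\bigr]=\kappa_t\log(1/\kappa_t)\le\kappa_t\log N+1/N.$$
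Moreover, $\mathbb E\sum_{t\le\tau}\kappa_t=\Pr(\tau<\infty)\le1$. Thus $\mathbb E\sum_{t<\tau}\|w_t\|^2\le1+\log N$.

The cost bound of Lemma 3.1 therefore has expectation $O(\lambda^4)$ per trial, and weighing costs $O(\lambda)$. Whether a trial is run depends only on earlier trials. Summing over trials gives $O(\lambda^6(1+\mathcal E))$.

*Step 5: the real run.* The acceptance probability is 1-Lipschitz in $S$. The real run can thus be coupled to the ideal one unless a search fails, rounding changes a decision, or the rejection limit is reached. These events have total probability at most
$$N\bigl(8\lambda e^{-\lambda}+(3/4)^{4\lambda}\bigr)\le9N\lambda e^{-\lambda}.$$
For large $C$, this quantity plus $N\beta$ is at most $\delta/N^2$. A real run never costs more than $O(N^2\lambda^4)$ bits per node, so failures add only $O(\lambda^4)$ to the expectation. ∎

## Appendix B. Upper bounds

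Write $\mathsf h^2(p,q)=\sum_v\bigl(\sqrt{p(v)}-\sqrt{q(v)}\bigr)^2$ for the squared Hellinger distance. It is at most $\mathrm{KL}(p\|q)$, and at most twice the total variation. Hence
$$J:=\mathbb E_P\sum_t\mathsf h^2(p_t,q_t)\le I,$$
where $p_t,q_t$ denote the teacher and student at position $t$.

**Lemma B.1 (Rounding).** *Suppose $p',q'$ are within total variation $\eta\le\delta/(2H^2)$ of $p,q$ at every history. Then $P'$ is within $\delta/2$ of $P$, and*
$$\mathbb E_{P'}\sum_t\mathsf h^2(p_t,q_t)\le J+1,\qquad\mathbb E_{P'}\sum_t\mathsf h^2(p'_t,q'_t)\le3J+9.$$

*Proof.* A stepwise coupling fails with probability at most $H\eta$, and the first sum is at most $2H$. For the second sum, the triangle inequality gives $\mathsf h^2(p',q')\le3\mathsf h^2(p,q)+12\eta$. ∎

After rounding, we run each protocol with error $\delta/2$.

### B.1 Upper bounds in Theorem 4.1

For the first two cases, replace $q(h)$ by a Hellinger-nearest point of the compact set $F(\Omega)$. This at most doubles its distance from $p(h)$. Next, round each node's prediction to a point of its ball with an $O(\log(H/\delta))$-bit description, which serves as its record. Since $F$ is Lipschitz, Lemma B.1 applies, and we may assume $J=O(1+I)$.

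*Averages.* Let $\theta=\Phi^{-1}(q)$, and let $\Phi_y$ be the probability that $\Phi$ assigns to token $y$. Put
$$z_i=L\bigl(f_i(x_i)-\theta/K\bigr),\qquad c(y)=\frac{\nabla\Phi_y(\theta)}{L\,q(y)}.$$
Then $p=\Phi(\theta+z/L)$. Since $\sum_y\Phi_y=1$, we have $\sum_yq(y)c(y)=0$.

The probabilities $q(y)$ are bounded below on $F(\Omega)$. For a large constant $L$, we therefore have $\|c(y)\|\le1$, and Taylor's theorem gives (A3). As $\Phi^{-1}$ is Lipschitz, $\|z\|^2=O(\mathsf h^2(p,q))$. Theorem 3.2 gives cost $\tilde O(1+I)$.

*Implicit averages.* For small $\Omega$, the maps $q\mapsto\sum_i\psi_i(x_i,q)$ are uniformly bi-Lipschitz on $F(\Omega)$, and they vanish at $p=F(x)$. For a large constant $L$, the vector $z=L\sum_i\psi_i(x_i,q)$ therefore satisfies
$$\|p-q\|_1\le\|z\|\le O(\|p-q\|_1).$$

Generate tokens by applying inverse distribution functions to shared uniforms $U_1,\dots,U_H$. Let $\Delta_t$ be the distance from $U_t$ to the nearest of the $V-1$ breakpoints of $q_t$, and put $w_t=z_t/\Delta_t$. If $\|w_t\|\le1$, the teacher and student produce the same token.

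The parties draft with the student and find the first alarm by Lemma 3.1, taking $\lambda=O(\log(H/\delta))$ sufficiently large. The hub broadcasts the teacher's token at that position. Drafting resumes with the same uniforms and fresh test coins.

Unless a search fails, the output is the teacher's text, and the cost is $O(\lambda^3(1+\sum_t\min\{1,\|w_t\|^2\}))$ along that text. Failures are negligible as in Step 5 of Appendix A.2. Since $U_t$ is independent of the history,
$$\mathbb E\bigl[\min\{1,\|w_t\|^2\}\mid h_t\bigr]\le(V-1)\int_{\mathbb R}\min\Bigl\{1,\frac{\|z_t\|^2}{u^2}\Bigr\}\,du=4(V-1)\|z_t\|.$$
Finally, $\|p-q\|_1\le2\mathsf h(p,q)$, so Cauchy–Schwarz gives cost $\tilde O\bigl(\sqrt{H(1+I)}\bigr)$.

*All rules.* At each position, the nodes send successive binary digits of their predictions until the hub knows which token $U_t$ selects. The hub then broadcasts that token. Since $F$ is Lipschitz, more than $j$ digits are needed with probability $O(2^{-j})$. The expected cost is $O(H)$. ∎

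### B.2 Upper bound in Theorem 4.2

The ratio $p/q$ can be unbounded, so we first replace each token by a string of bits that are fair under the student.

Choose $d=O(\log(VH/\delta))$ with $V2^{-d}\le\delta/(2H^2)$. Round every node model and the student so that all probabilities are positive multiples of $2^{-d}$. To do so, replace each probability $x$ by $2^{-d}(1+\lfloor(2^d-V)x\rfloor)$ and give the remaining mass to one token. This moves each distribution by at most $V2^{-d}$, so Lemma B.1 gives $J=O(1+I)$ after rounding.

Partition $\{\pm1\}^d$ into consecutive lexicographic intervals, giving token $v$ an interval of $2^dq(v)$ strings. Each model spreads the mass of $v$ uniformly over that interval. The student becomes uniform.

For a prefix $\omega$, let $D_i(\omega)$ be $2^{|\omega|}$ times its mass under node $i$, and put $D=K^{-1}\sum_iD_i$. A prefix cuts at most two token intervals, so $D_i(\omega)$ is a rational number with an $O(d)$-bit description.

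At prefix $\omega$, node $i$'s record is $(D_i(\omega+),D_i(\omega-))$. Write $D_\pm=D(\omega\pm)$ and $e_\pm=D_\pm-1$. The next bit has target probabilities $D_\pm/(D_++D_-)$. Set
$$z=2(e_+,e_-),\qquad c(\pm)=\pm\tfrac14(1,-1).$$
The vector $z$ is a sum over nodes. If $\|z\|\le1$, the left side of (A3) is
$$\Bigl|\frac{e_+-e_-}{2+e_++e_-}-\frac{e_+-e_-}{2}\Bigr|\le\tfrac12|e_+^2-e_-^2|\le\|z\|^2.$$
This defines an additive process with $N=Hd$ steps.

Put $g=\sum_\pm(\sqrt{D_\pm}-1)^2$. If $\max D_\pm\le4$, then $\|z\|^2\le36g$. Otherwise, $\max D_\pm\le4g$. In either case,
$$\tfrac12(D_++D_-)\min\{1,\|z\|^2\}\le144\,g.$$

Multiply by $2^{-j}$ and sum over prefixes of length $j$. The left side becomes the contribution of this bit to $\mathcal E$, given the earlier tokens. The right side becomes $288$ times the squared Hellinger distance between the two laws of the first $j+1$ bits. By data processing, it is at most $288\,\mathsf h^2(p,q)$. Hence $\mathcal E\le288\,dJ$, and Theorem 3.2 applies. ∎

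### B.3 Upper bound in Theorem 4.3

Let $u_i$ be $\log(p_i/q)$, centered to have mean zero under $q$, and let $u=K^{-1}\sum_iu_i$. Then $|u_i|\le R$ and $p\propto qe^u$.

The function $\chi=\log(p/q)$ differs from $u$ by a constant and satisfies $\chi\ge-R$. For $x\ge-R$ we have $|e^{x/2}-1|\ge|x|/(2+R)$. Therefore
$$\mathbb E_qu^2\le\mathbb E_q\chi^2\le(2+R)^2\,\mathsf h^2(p,q).\tag{2}$$

Put $\eta=\delta/(6H^2)$ and $\gamma=e^{-R}/2$. Round each $u_i$ toward zero to a multiple of $\eta$, and call the resulting average $u'$. Generate a token by repeating two steps until acceptance.

1. Draw $v\sim q$. Here target and draft agree, and $z=0$.
2. Accept $v$ with target probability $\gamma e^{u'(v)}$ and draft probability $\gamma$. Take $z=u'(v)$, $c(\text{accept})=1$, and $c(\text{reject})=-\gamma/(1-\gamma)$.

Condition (A3) follows from $|e^z-1-z|\le z^2$ for $|z|\le1$.

Each attempt succeeds with probability at least $\gamma e^{-\eta}\ge\gamma/2$. Stop with a default token after $\lceil(2/\gamma)\log(1/\eta)\rceil$ attempts, and pad shorter runs with steps having $z=0$. The law of the token is within $3\eta$ of $p$, so Lemma B.1 applies.

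Given the earlier tokens, one token contributes at most $(2/\gamma)\,\mathbb E_q(u')^2$ to $\mathcal E$. By (2), $\mathcal E=O(e^RR^2(1+I))$. Theorem 3.2, with $\lambda=O(R+\log(KVH/\delta))$, finishes the proof. ∎

## Appendix C. The structure of pooling rules

A *twist* of a map $G$ consists of an index $i$ and two points $x,x'$ with
$$x_i=x_i',\qquad G(x)=G(x'),\qquad\partial_iG(x)\ne\partial_iG(x').$$
A *corner* of $F$ consists of a split of the nodes into two groups, inputs $\alpha_0,\alpha_1$ for the first, and inputs $\beta_0,\beta_1$ for the second, with
$$F(\alpha_0,\beta_0)=F(\alpha_0,\beta_1)=F(\alpha_1,\beta_0)\ne F(\alpha_1,\beta_1).$$

**Lemma C.1.** *Let $M\ge3$. Let $G(x_1,\dots,x_M;\theta)\in\mathbb R^k$, with $x_i\in\mathbb R^k$, be smooth near $(x^0;\theta^0)$, and let every $\partial_iG$ be invertible there. Suppose that, in some neighborhood, no $G(\cdot\,;\theta)$ has a twist. Then, near $(x^0;\theta^0)$,*
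$$\Psi\bigl(G(x;\theta);\theta\bigr)=\sum_if_i(x_i;\theta)$$
*for smooth maps $f_i$ and $\Psi(y;\theta)$ with $\partial_y\Psi$ invertible.*

*Proof.* Put $y^0=G(x^0;\theta^0)$. By the implicit function theorem, we can solve smoothly for any one argument so that $G$ takes any prescribed value near $y^0$, provided that $\theta$ and the other arguments are near their base values. We shrink neighborhoods finitely many times, uniformly in $\theta$. Every construction below is smooth in $\theta$, which we omit.

Fix $i$, choose $j\ne i$, keep the arguments other than $x_i,x_j$ at their base values, and solve $G=y$ for $x_j$. Let $\phi_i(x_i,y)$ be the value of $\partial_iG$ at the resulting point. This matrix is smooth and invertible. Since there is no twist,
$$\partial_iG(x)=\phi_i(x_i,G(x)).\tag{3}$$

Call a vector field $y\mapsto\phi_i(x_i,y)v$, with $x_i$ and $v$ fixed, an *$i$-field*. Let $\xi$ be an $i$-field and $\zeta$ a $j$-field, with $i\ne j$. Equality of the mixed partial derivatives of $G$, together with (3), gives
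$$(D\xi)\zeta=(D\zeta)\xi\tag{4}$$
at $y=G(x)$. A third argument moves $G(x)$ freely while $x_i,x_j$ stay fixed. So (4) holds on a ball about $y^0$.

The matrix field $\phi_i(x_i,y)\phi_i(x_i,y^0)^{-1}$ has $i$-fields as columns and equals the identity at $y^0$. Take two such matrix fields, with indices $i,j$ that may coincide, and choose $l\notin\{i,j\}$. The difference $\xi$ of corresponding columns vanishes at $y^0$. It satisfies (4) with every column $\zeta$ of the invertible matrix $\phi_l(x_l^0,y)$. Hence $\|D\xi\|\le C\|\xi\|$, and Grönwall's inequality along rays gives $\xi=0$.

All these matrix fields therefore equal a single field $\Gamma(y)$. Its columns are both 1-fields and 2-fields, so they commute by (4). The dual one-forms, which are the rows of $\Gamma^{-1}$, are consequently closed. Integrating them along rays gives $\Psi$ with $D\Psi=\Gamma^{-1}$.

By (3), $\partial_i(\Psi\circ G)=\phi_i(x_i,y^0)$, which depends only on $x_i$. On a product of balls, $\Psi\circ G$ is thus a sum of functions of the separate arguments. ∎

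**Proposition C.2.** *Let $F$ be regular at $x^0$.*

*(a) If $K\ge3$ and $F$ is not an average at $x^0$, every neighborhood of $x^0$ contains a twist.*

*(b) If $K\ge4$ and $F$ is not an implicit average at $x^0$, every neighborhood of $x^0$ contains a corner.*

*Proof.* Part (a) is Lemma C.1 without a parameter.

For (b), suppose that some product neighborhood has no corner. Near $(x^0,F(x^0))$, the equation $F(x)=q$ is equivalent to
$$x_K=G(x_1,\dots,x_{K-1};q).$$
Here $G$ is smooth, and $\partial_iG=-(\partial_KF)^{-1}\partial_iF$ is invertible.

We show that $G(\cdot\,;q)$ has no twist. Fix $i<K$ and $q$. Suppose $G(x_i,\beta_0)=G(x_i,\beta_1)$, where $\beta_0,\beta_1$ are values of the other arguments of $G$. For $\tilde x_i$ near $x_i$, give the group $\{i,K\}$ the inputs
$$\alpha_0=\bigl(x_i,G(x_i,\beta_0)\bigr),\qquad\alpha_1=\bigl(\tilde x_i,G(\tilde x_i,\beta_0)\bigr).$$
Then $F=q$ at $(\alpha_0,\beta_0)$, $(\alpha_0,\beta_1)$, and $(\alpha_1,\beta_0)$. Since there is no corner, $F(\alpha_1,\beta_1)=q$ as well. This says $G(\tilde x_i,\beta_0)=G(\tilde x_i,\beta_1)$. Differentiating in $\tilde x_i$ rules out a twist.

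Apply Lemma C.1 with $M=K-1$ and $\theta=q$. Put $\psi_i=f_i(x_i;q)$ for $i<K$, and $\psi_K=-\Psi(x_K;q)$. Then $\sum_i\psi_i(x_i,F(x))=0$. Differentiating in $x_K$ gives
$$\Bigl(\sum_i\partial_q\psi_i\Bigr)\partial_KF=\partial_y\Psi,$$
so $\sum_i\partial_q\psi_i$ is invertible. Thus $F$ is an implicit average. ∎

## Appendix D. Lower bounds

### D.1 Two tools

Make all coins public. Broadcasts are then functions of the coins and the nodes' messages, so we may regard those messages as written on a blackboard. Given a protocol of cost at most $B$, allow it only $b=\lfloor100B\rfloor$ bits. By Markov's inequality, its error is now at most $0.11$.

Suppose random inputs satisfy the bound on training error with probability at least $0.99$. Then every event involving the inputs and the text has probabilities within $0.12$ under the protocol and under the teacher. By Chebyshev's inequality, for any statistic $T$ and any $\mu>0$,
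$$\mathbb E_{\rm teacher}T\ge\mu\ \text{ and }\ \operatorname{Var}_{\rm teacher}T\le\mu^2/400\quad\Longrightarrow\quad\mathbb E_{\rm protocol}T^2\ge\mu^2/5.\tag{5}$$

In all constructions below, predictions depend on the position but not on earlier tokens. At unused positions, the teacher equals the student. The constant $I_0$ is taken large enough for each use of (5) and Lemma D.2.

**Lemma D.1 (Transcripts).** *Let $M$ players hold independent uniform vectors $X_i\in\{\pm1\}^n$. Let $\Pi$ consist of the coins and a transcript of at most $b$ bits. Put $m_i=\mathbb E[X_i\mid\Pi]$, and let $\xi\in[-1,1]^n$ be a function of $\Pi$.*

*(a) The $X_i$ are independent given $\Pi$. Also $\sum_i\mathbb E\|m_i\|^2\le2b$, and $\mathbb E\,m_{it}m_{jt}=0$ for $i\ne j$.*

*(b) $\mathbb E\langle\xi,\sum_iX_i\rangle^2\le n(6b+2M)$.*

*(c) For $M=2$, $\mathbb E\bigl(\sum_t\xi_tX_{1t}X_{2t}\bigr)^2\le n+O((1+b)^2)$.*

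*Proof.* Fix the coins. A transcript restricts the inputs to a product set $A_1\times\dots\times A_M$. Let $A_i$ have density $e^{-L_i}$. Then $\mathbb E\sum_iL_i$ is the entropy of the transcript, which is at most $b$.

(a) Jensen's inequality gives
$$e^{\|m_i\|^2}\le\mathbb E\bigl[e^{\langle m_i,X_i\rangle}\mid A_i\bigr]\le e^{L_i+\|m_i\|^2/2},$$
so $\|m_i\|^2\le2L_i$. Conditional independence gives $\mathbb E\,m_{it}m_{jt}=\mathbb E\,X_{it}X_{jt}=0$.

(b) The squared conditional mean is at most $n\|\sum_im_i\|^2$, whose expectation is at most $2nb$ by (a). For fixed $\xi$, sub-Gaussianity gives $\mathbb E\exp(\langle\xi,X_i\rangle^2/(4n))\le\sqrt2$. By Jensen's inequality, $\mathbb E[\langle\xi,X_i\rangle^2\mid A_i]\le n(4L_i+2)$. Summing these bounds on the conditional variances proves (b).

(c) The level-2 inequality (O'Donnell, 2014, Section 9.5) states that a set $A$ of density $e^{-L}$, with $L\ge1$, satisfies
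$$\sum_{s<t}\mathbb E[X_sX_t\mid A]^2\le e^2L^2.$$
For $L<1$, Parseval's identity bounds this sum by $e$. Expanding the square and using Cauchy–Schwarz, the conditional second moment is at most $n+2e^2(1+L_1)(1+L_2)$. There are at most $2^b$ transcripts, so $\Pr(L_1+L_2>b+u)\le e^{-u}$. Taking expectations proves (c). ∎

In *unique disjointness*, two or three players hold subsets of $[n]$. The sets are pairwise disjoint, except possibly for one element common to all. Deciding whether that element exists, with error at most $1/4$, takes at least $c_0n$ blackboard bits for an absolute constant $c_0>0$ (Razborov, 1992; Bar-Yossef et al., 2004).

**Lemma D.2 (Flags).** *There are absolute constants $\gamma>0$ and $n_0$ with the following property. Let $n\ge n_0$. Suppose two or three groups of nodes each turn a subset of $[n]$ into their models, so that every instance of unique disjointness gives admissible models with training error at most $I$. Suppose the text determines a set of flagged indices. If the teacher flags the common element with probability at least $1/2$, and each other index with probability at most $\gamma$, then $b=\Omega(n)$.*

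*Proof.* The groups run the protocol. If at most $100\gamma n+1$ indices are flagged, they announce their membership bits at those indices. They report an intersection only when they find one. A common element is found with probability at least $0.5-0.01-0.11=0.38$. Three repetitions bring the error below $1/4$. Hence
$$3b+9(100\gamma n+1)\ge c_0n.$$
Take $\gamma=c_0/1800$. ∎

### D.2 Lower bounds in Theorem 4.1

*Every regular rule costs $\Omega(I)$.* Choose two points of $\Omega$ that differ only at node 1 and whose pooled values satisfy $p_+(v)>p_-(v)$ for some token $v$. Let the student be $p_-$. On $n=\lfloor cI\rfloor$ positions, node 1 chooses between the points using uniform signs $X_t$. For a small constant $c$, the training error is at most $I$.

The statistic $T=\sum_tX_t\mathbf 1\{Y_t=v\}$, where $Y_t$ is the token at position $t$, has mean $\Omega(n)$ and variance at most $n$. By (5) and Lemma D.1(b), $b=\Omega(n)$.

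*A rule that is not an average costs $\Omega(\sqrt{HI})$.* Proposition C.2(a) gives a twist $(i,x,x')$ in the interior of $\Omega$. Let the student be $F(x)=F(x')$. Choose a direction $u$ and a token $v$ such that
$$g:=\bigl[(\partial_iF(x)-\partial_iF(x'))u\bigr]_v>0.$$

Put $\sigma=c\sqrt{I/H}$, and take independent uniform signs $X_{1t},X_{2t}$. At position $t$, node $i$ predicts $x_i+\sigma X_{1t}u$. The other nodes act as a second player. They use their coordinates of $x$ if $X_{2t}=1$, and those of $x'$ otherwise. For small $c$, the inputs stay in $\Omega$, and the training error is $O(H\sigma^2)\le I$.

Let $T=\sum_tX_{1t}X_{2t}\mathbf 1\{Y_t=v\}$. Its variance is at most $H$, and Taylor's theorem gives
$$\mathbb E\,T=H\bigl(g\sigma/2+O(\sigma^2)\bigr)\ge g\sigma H/4=:\mu.$$
For large $I_0$, we have $H\le\mu^2/400$. By (5) and Lemma D.1(c),
$$\mu^2/5\le H+O((1+b)^2).$$
Thus $b=\Omega(\mu)=\Omega(\sqrt{HI})$.

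*A rule that is not an implicit average costs $\Omega(H)$.* Proposition C.2(b) gives a corner in $\Omega$. Let the student $q$ be its repeated value, and let $p\ne q$ be its fourth value. By the law of large numbers, there are a constant $L$ and an event on $L$ tokens that has probability at most $\gamma$ under $q^{\otimes L}$ and at least $1/2$ under $p^{\otimes L}$.

Divide the text into $n=\lfloor H/L\rfloor$ blocks. On block $j$, the first group uses $\alpha_1$ if its set contains $j$, and $\alpha_0$ otherwise. The second group uses $\beta_1$ or $\beta_0$ in the same way.

The teacher equals the student except on the block of the common element. So the training error is at most $L\,\mathrm{KL}(p\|q)\le I_0$. Flag a block when the event occurs. Lemma D.2 gives $b=\Omega(H)$.

Together with Appendix B.1, this proves Theorem 4.1. ∎

### D.3 Lower bound in Theorem 4.2

Use two tokens $\pm1$, a uniform student on them, and $n=\lfloor KI/100\rfloor$ positions. Node $i$ holds uniform signs $X_{it}$ and predicts $X_{it}$ with certainty. Given the inputs, $Y_t$ has mean $\bar X_t=K^{-1}\sum_iX_{it}$. The training error is at most $\sum_t\bar X_t^2$, whose mean is at most $I/100$.

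The statistic $T=\sum_tY_t\sum_iX_{it}$ has mean at least $0.4n$ and variance at most $Kn$. By (5) and Lemma D.1(b),
$$0.032\,n^2\le n(6b+2K).$$
Hence $b=\Omega(KI)$. ∎

The same proof applies to logit averaging with spread 1. Give node $i$ the log-odds $X_{it}$. Then $Y_t$ has conditional mean $\tanh(\bar X_t/2)$, and $0.4x^2\le x\tanh(x/2)\le x^2$ for $|x|\le1$.

### D.4 Lower bound in Theorem 4.3

The last paragraph settles bounded $R$, so assume $R\ge\max\{5,\log(1/\gamma)\}$, with $\gamma$ from Lemma D.2.

The student gives token 1 the log-odds $-R$. Node $i$ gives it the log-odds $-R+RX_{it}$, with $X_{it}=\pm1$, so the spread is $R$. At a position where all signs are positive, the teacher is uniform and contributes $\log\cosh(R/2)\le I/2$ to the training error.

*Case $K<R^2$.* Split the nodes into two or three groups, each of size at most $K/2$. Each group holds a subset of $n=\lfloor e^RI/2\rfloor$ positions and uses the sign $+1$ exactly on that subset.

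At a position not common to all groups, $\bar X_t\le0$. The teacher then gives token 1 no more probability than the student does, and hence at most $e^{-R}\le\gamma$. The error at that position is at most $\log(1+e^{-R})\le e^{-R}$. The total error is thus at most $I$.

Flag the positions with $Y_t=1$. Lemma D.2 gives $b=\Omega(e^RI)$, which suffices in this case.

*Case $K\ge R^2$.* Use $n=\lfloor Ke^RI/(1400R^2)\rfloor$ positions and independent uniform signs. Put $u=R\bar X_t$. Bounding KL by the $\chi^2$ divergence, the error at position $t$ is at most $e^{-R}(e^u-1)^2$. Also,
$$\mathbb E(e^u-1)^2\le\mathbb Ee^{2u}-1\le e^{2R^2/K}-1\le7R^2/K.$$
So the total error is at most $I/2$ with probability at least $0.99$. If we *plant* a position $t$ by setting all its signs to $+1$, the total error is at most $I$ with the same probability.

Without planting, the protocol outputs $Y_t=1$ with probability at most $e^{-R}\mathbb Ee^u+0.12\le0.14$. With planting, it does so with probability at least $0.38$. For every $t$, the two laws of $\Pi$ are therefore at total variation distance at least $0.24$.

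By Bayes' rule and Lemma D.1(a), their likelihood ratio is $\Lambda=\prod_i(1+m_{it})$. Moreover,
$$(1-\Lambda)_+\le\Bigl|\sum_im_{it}\Bigr|+4\sum_im_{it}^2.$$
This is trivial if $\sum_im_{it}^2>1/4$. Otherwise it follows from $1-\Lambda\le-\log\Lambda$ and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$.

Lemma D.1(a) gives a position $t$ with $\eta:=\mathbb E\sum_im_{it}^2\le2b/n$, and it gives $\mathbb E(\sum_im_{it})^2=\eta$. Hence
$$0.24\le\mathbb E(1-\Lambda)_+\le\sqrt\eta+4\eta.$$
It follows that $b=\Omega(n)=\Omega(Ke^RI/R^2)$. ∎

## Appendix E. Proofs for Section 4.3

**Proof of Corollary 4.5.** Make all coins public, and replace every bit sent by a node with a fresh fair bit. Let $Q_0$ be the law of the resulting output, using a fixed text if the run never ends. This law does not depend on the input.

Given the coins, a true transcript of length $j$ has probability $2^{-j}$ in this experiment. If the protocol has cost $B$ and output law $P'$ on some input, data processing gives $\mathrm{KL}(P'\|Q_0)\le B\log2$.

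Let $Q$ be the equal mixture of $Q_0$ and the uniform law on texts. Its conditional distributions define the student. We have
$$\mathrm{KL}(P'\|Q)\le(B+1)\log2,\qquad 0\le\log(1/Q)\le H\log V+\log2.$$
Replacing $P'$ by $P$ raises the expectation of $\log(1/Q)$ by at most $1+\log2$. By Fano's inequality under a maximal coupling, it lowers the entropy by at most $1+\log2$. Hence $\mathrm{KL}(P\|Q)\le B+5$. ∎

**Proof of Corollary 4.6.** Generate one teacher token for each probe by Theorem 4.2, with the student
$$Q(y_1,\dots,y_H)=\frac1{|\mathcal F|}\sum_{f\in\mathcal F}\prod_tf(y_t\mid x_t).$$
Keeping only the best $f$ shows that $\mathbb E I\le\log|\mathcal F|+HA$, which bounds the cost.

Let $q_t$ be the posterior predictor after $t-1$ probe–token pairs. Under exact sampling, $x_t$ is independent of those pairs, so the chain rule gives $\sum_t\mathbb E\,\mathcal R(q_t)=\mathbb EI$. By convexity, $H^{-1}\sum_tq_t$ has expected risk at most $A+(\log|\mathcal F|)/H$.

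Obtain $\hat p$ by mixing this predictor with the uniform one, giving the latter weight $1/H$. This adds at most $2/H$ to the risk and caps the risk at $\log(HV)$. Sampling with error $\delta=1/(H\log(HV))$ adds at most another $1/H$. ∎

**Proof of Corollary 4.7.** Let $\hat t$ be the calibrated threshold. If it is infinite, return every candidate. Otherwise, consider the sets that include each $y$ when $\bar s(x,y)+G\le\hat t$, with an independent logistic $G$ for each pair. By exchangeability, they have coverage at least $1-\alpha$ (Vovk et al., 2005).

Condition on the calibration data, the queries, and the student. Let $\varsigma$ be the logistic function, and put
$$\theta=\hat t-\hat s,\qquad z=\hat s-\bar s=\sum_i\frac{\hat s-s_i}{K}.$$
The inclusion bits are independent with means $\varsigma(\theta+z)$. Use the draft probability $\varsigma(\theta)$, with $c(1)=1-\varsigma(\theta)$ and $c(0)=-\varsigma(\theta)$.

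Since $|\varsigma''(\theta+z)|\le e^{|z|}\varsigma(\theta)$, the remainder in (A3) for outcome 1 is at most $e^{|z|}-1-|z|\le z^2$ when $|z|\le1$. Outcome 0 is symmetric. Theorem 3.2 samples all inclusion bits jointly with error $\delta$ at the stated cost, so coverage falls by at most $\delta$. ∎
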